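# Online Learning with Memory without Convexity and Applications to Stable Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms for losses with memory usually assume that the loss of a constant decision is convex. We ask what should replace this assumption when the adversary observes the player. Sublinear regret is possible exactly when the loss class is convex in the weaker sense of Ky Fan. The optimal exponent under this condition is $2/3$, even for losses with any prescribed number of derivatives. Our main result is that polynomial losses have no such intermediate rates: the minimax regret is either linear or $\tilde O(\sqrt T)$. It follows from a general stability theorem. For every bounded semialgebraic rounding map, however discontinuous, there is a deterministic algorithm with regret $\tilde O(\sqrt T)$ whose rounded decisions have total movement $\tilde O(\sqrt T)$. We apply the theorem to the eigenvector rounding used in online statistical arbitrage.

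## 1 Introduction

Anava, Hazan and Mannor [AHM13] study losses $f_t(x_{t-m+1},\dots,x_t)$ that depend on the last $m$ decisions. They obtain $O(\sqrt T)$ regret when the *diagonal* $g_t(x)=f_t(x,\dots,x)$ is convex, using the fact that gradient descent moves slowly. They regard convexity as essentially necessary for efficient learning, since a learner also solves the offline problem.

Their own application has a nonconvex diagonal and an easy offline problem. They pass to a convex relaxation and round its iterates to eigenvectors. This rounding is discontinuous, so small steps in the relaxation no longer mean small changes of portfolio, and their bound becomes $T^{3/4}$. This raises two questions. Which classes of diagonals can be learned with memory? And must a discontinuous rounding cost anything?

Against an oblivious adversary, a player can protect herself by randomizing. An adversary who sees her decisions can steer her to a discontinuity and push her back and forth across it. The only general remedy we know of is to freeze the decision over blocks, which gives $T^{2/3}$.

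We show that for semialgebraic roundings the discontinuities cost only logarithmic factors (Theorem 3.1). This covers thresholding, sorting, eigenvector decomposition and rank reduction of semidefinite programs. We deduce a dichotomy for learning with memory (Theorem 2.1), and show that no finite amount of smoothness can replace the algebraic assumption.

To see the idea, consider the rounding $\operatorname{sign}(u)$ on $[-1,1]$. Gradient descent can be made to change sign at every iteration. Adding $|u|$ to the regularizer makes each crossing take order $\sqrt T$ iterations. In higher dimensions such terms interfere, because a player held on one surface can be slid across another that is nearly tangent to it. We therefore stratify the discontinuities and build the regularizer from one potential for each dimension of strata.

### 1.1 Related work

Blocking is due to [MOSW02], and was extended in [ADT12]. For convex diagonals, [AHM15] obtain $O(m^{3/4}\sqrt T)$, and [KDK23] study the dependence on the memory. Randomized algorithms that rarely switch [KV05, GVW10, AHM15, AKST23] tolerate any rounding, but need an oblivious adversary. Against an adaptive adversary, $S$ switches force regret $\Omega(T/\sqrt S)$ [CYLK20], so that approach cannot improve on $T^{2/3}$.

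Work on hidden convexity [GLH22, BKP+26] treats memoryless losses that become convex after a smooth change of variables. Our classes need not admit even a continuous one. Stratifications have been used to analyze the convergence of subgradient methods [DDKL20, LS25]. We know of no earlier use of them to design a regularizer.

Our proofs borrow the constraint reduction of [CO18], the partial convexity of Riesz kernels [HL13], and a commutator estimate in the style of [DL89]. The lower bound combines the moving-threshold adversary of [CYLK20] with the classical counterexamples to Sard's theorem [Whi35, Gri85].

## 2 Online learning with memory

Fix a compact set $\mathcal K\subset\mathbb R^n$, a memory $m\ge2$, and a class $\mathcal G$ of $G$-Lipschitz functions on $\mathcal K$. At iteration $t$ the player chooses $x_t\in\mathcal K$. The adversary then chooses a $G$-Lipschitz function $f_t:\mathcal K^m\to\mathbb R$ whose diagonal $g_t$ belongs to $\mathcal G$, and reveals it. Norms are Euclidean. The regret is

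$$R_T=\sum_{t=m}^T f_t(x_{t-m+1},\dots,x_t)-\min_{x\in\mathcal K}\sum_{t=m}^T g_t(x),$$

and $V_T$ denotes its minimax value. We consider two conditions on the class.

1. $\mathcal G$ is *Fan-convex* if for all $x,x'\in\mathcal K$ there is $z\in\mathcal K$ such that $g(z)\le\frac12(g(x)+g(x'))$ for every $g\in\mathcal G$. This is the midpoint form of the condition in [Fan53].

2. $\mathcal G$ is *semialgebraic of rank $d$* if $\mathcal G=\{\langle\theta,\phi(\cdot)\rangle:\theta\in\Theta\}$, where $\mathcal K$, the bounded set $\Theta\subset\mathbb R^d$ and the continuous map $\phi:\mathcal K\to\mathbb R^d$ are semialgebraic. Recall that a set is semialgebraic if it is a finite Boolean combination of polynomial inequalities, and a map is semialgebraic if its graph is.

Polynomials of bounded degree with coefficient vectors in a bounded semialgebraic set satisfy the second condition. The class $\{\theta(x^3-3x):|\theta|\le1\}$ on $[-3,3]$ satisfies both, although its members have spurious local minima.

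**Theorem 2.1.**

(a) *If $\mathcal G$ is not Fan-convex, then $V_T=\Omega(T)$.*

(b) *If $\mathcal G$ is Fan-convex, then $V_T=O(T^{2/3}\log^{1/3}T)$.*

(c) *If $\mathcal G$ is Fan-convex and semialgebraic of rank $d$, then $V_T=O(m^{3/4}\sqrt T\log^{2d-1}T)$.*

(d) *For all $k$ and $\varepsilon>0$ there is a Fan-convex class of $C^k$ functions on a cube, contained in a two-dimensional linear space, such that $V_T=\Omega(T^{2/3-\varepsilon})$ for $m=2$ and a suitable $G$. Without memory, this class admits regret $O(\sqrt T)$.*

The upper bounds are attained deterministically. The lower bounds hold for randomized players, even if $f_t$ is chosen before $x_t$ is seen. The order $\sqrt T$ in (c) is optimal whenever $\mathcal G$ contains a nonconstant function and its negative, by the usual random-sign argument. Parts (a) and (b) use standard arguments, and the main contribution is (c).

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend on the fixed sets and maps, but not on $T$.

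### 2.1 Algorithms and analysis

Suppose that $\mathcal G$ is Fan-convex. For every finitely supported distribution $p$ on $\mathcal K$ there is $z\in\mathcal K$ with

$$g(z)\le \mathbb E_{x\sim p}\,g(x)\qquad\text{for all }g\in\mathcal G. \tag{1}$$

This follows by iteration for dyadic weights, and by compactness in general.

*Proof of (a).* Let $x,x'$ violate the condition. The function $z\mapsto\sup_g[g(z)-\frac12(g(x)+g(x'))]$ is Lipschitz and positive, so it exceeds some $c>0$ on $\mathcal K$. The adversary chooses $g_t$ witnessing this at $z=x_{t-1}$, and lets $f_t$ evaluate $g_t$ at the previous decision. The regret against the better of $x$ and $x'$ is at least $c(T-m+1)$. $\square$

*Proof of (b).* Run Hedge on a $1/T$-net of $\mathcal K$, updating once per block of $b$ iterations. Throughout a block, play the point that (1) assigns to the current distribution. The regret on the diagonals is $O(\sqrt{bT\log T})$, and the changes of decision cost $O(T/b)$. Take $b=\lceil(T/\log T)^{1/3}\rceil$. $\square$

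*Proof of (c).* After rescaling, $\phi(\mathcal K)$ and $\Theta$ lie in the unit ball. The set $\mathcal D=\operatorname{conv}\phi(\mathcal K)$ is compact and semialgebraic. By (1), for every $u\in\mathcal D$ the set

$$\{x\in\mathcal K:\ \langle\theta,\phi(x)\rangle\le\langle\theta,u\rangle\ \text{ for all }\theta\in\Theta\}$$

is nonempty. By the Tarski–Seidenberg theorem and semialgebraic choice, it contains a point $\psi(u)$ that depends semialgebraically on $u$.

Write $g_t=\langle\theta_t,\phi\rangle$, with $\theta_t=0$ for $t<m$. Run Algorithm 1 of Section 3 on the vectors $\theta_t$, and play $x_t=\psi(u_t)$. Then $g_t(x_t)-g_t(x)\le\langle\theta_t,u_t-\phi(x)\rangle$ for every $x$. Also,

$$|f_t(x_{t-m+1},\dots,x_t)-g_t(x_t)|\le G\sqrt m\sum_{j=1}^{m-1}\|x_{t-j+1}-x_{t-j}\|. \tag{2}$$

Theorem 3.1 gives $R_T\le C(1/\eta+m^{3/2}\Lambda\eta T)$, where $\Lambda=O(\log^{4d-2}T)$. The choice $\eta=m^{-3/4}(\Lambda T)^{-1/2}$ is admissible for large $T$, and yields the claim. $\square$

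### 2.2 A lower bound for smooth losses

*Proof of (d).* Let $\alpha=n\log_32$, with $n$ large. Define $h:[0,1]\to\mathbb R$ to be zero on the middle-thirds Cantor set $\mathcal C$, and $h(s)=(s-a)(a'-s)/(a'-a)$ on each gap $(a,a')$. On $\mathcal K=[0,1]^n$, set

$$\varphi(s)=\frac{\int_0^s h^{\alpha-1}}{\int_0^1h^{\alpha-1}},\qquad \phi(x)=\frac{2}{2^n-1}\sum_{i=1}^n2^{i-1}\varphi(x_i)-1,\qquad q(x)=\sum_{i=1}^nh(x_i)^\alpha .$$

The class is $\mathcal G=\{\theta\phi+q:|\theta|\le1\}$. On the gaps, $|(h^\beta)^{(j)}|\le C h^{\beta-j}$ for fixed $\beta$ and $j$. Since $h\le\operatorname{dist}(\cdot,\mathcal C)$, both $\phi$ and $q$ are $C^k$ when $\alpha>k$. The function $D(x)=\max_ih(x_i)$ is 1-Lipschitz, and

$$q\ge D^\alpha,\qquad \|\nabla\phi\|\le CD^{\alpha-1}. \tag{3}$$

Self-similarity gives $\varphi(s/3)=2^{-n}\varphi(s)$ and $\varphi((s+2)/3)=1-2^{-n}+2^{-n}\varphi(s)$. Hence, for digits $\sigma_j\in\{0,1\}$,

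$$\varphi\Big(\sum_j2\sigma_j3^{-j}\Big)=(2^n-1)\sum_j\sigma_j2^{-nj}.$$

Expansion in base $2^n$ now shows that $\phi(\mathcal C^n)=[-1,1]=\phi(\mathcal K)$. As $q$ vanishes on $\mathcal C^n$, the class is Fan-convex. Without memory, one runs gradient descent on $[-1,1]$ and plays preimages in $\mathcal C^n$.

For the lower bound, fix an integer $W$, write $u_t=\phi(x_t)$, and let $\tau_1=0$. While $|\tau_t|<1$, the adversary sets $\theta_t=1$ if $u_t\ge\tau_t$ and $\theta_t=-1$ otherwise. Once $|\tau_t|=1$, it sets $\theta_t=0$. It then puts

$$\tau_{t+1}=\tau_t-\theta_t/W,\qquad f_{t+1}(x,x')=\theta_t\phi(x)+q(x)+\|x'-x\|.$$

The best fixed decision has loss $-W|\tau_T|$. Telescoping $\tau_t^2$ gives $\sum_{t<T}\theta_t\tau_t\ge-W\tau_T^2/2$. Thus

$$R_T\ge\frac W2|\tau_T|+\sum_{t<T}\big[\theta_t(u_t-\tau_t)+q(x_t)+\|x_{t+1}-x_t\|\big], \tag{4}$$

and all terms are nonnegative. If $|\tau_T|=1$, then $R_T\ge W/2$. Otherwise, divide the sum into blocks of $2b$ iterations and put $\sigma=b/(2W)$. There are two kinds of blocks.

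- The total variation of $u_t$ in the block is at most $\sigma$. The threshold always moves away from $u_t$, so $|u_{t+1}-\tau_{t+1}|\ge|u_t-\tau_t|+1/W-|u_{t+1}-u_t|$. Each of the last $b$ iterations therefore contributes at least $\sigma$ to (4).

- The total variation exceeds $\sigma$. Let $L$ be the length of the polygonal path of the $x_t$ in the block, and let $D_0$ be the least value of $D(x_t)$ there. By (3), $\sigma\le C(D_0+L)^\alpha$. The block contributes at least $L+bD_0^\alpha\ge c\min\{\sigma^{1/\alpha},b\sigma\}$.

Take $W=\lceil T^{(2\alpha-1)/(3\alpha-1)}\rceil$ and $b=\lceil T^{(\alpha-1)/(3\alpha-1)}\rceil$. Then $\sigma^{1/\alpha}\asymp b\sigma$ and $\sigma T\asymp W$, so $R_T\ge cW$ in every case. The exponent tends to $2/3$ as $n\to\infty$. $\square$

## 3 Stable rounding

### 3.1 Problem definition

Let $\mathcal D$ be a compact convex semialgebraic subset of the unit ball of $\mathbb R^d$. Let $\psi:\mathcal D\to\mathbb R^n$ be bounded and semialgebraic, with no continuity assumed. At iteration $t$ the player chooses $u_t\in\mathcal D$ and then receives an arbitrary vector $\gamma_t$ with $\|\gamma_t\|\le1$. She wishes to control both her regret on the losses $\langle\gamma_t,\cdot\rangle$ and the movement of $\psi(u_t)$. Convex Lipschitz losses reduce to this case through subgradients.

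### 3.2 Parameter setting

Besides basic semialgebraic geometry [BCR98], we use two published results.

**Fact A** (Cauchy–Crofton bound; see [YC04, Chapter 5]). *If $Y$ is a semialgebraic set of dimension at most $k$, then its intersection with any ball of radius $r$ has $k$-dimensional Hausdorff measure at most $C_Yr^k$.*

For a vector field $v$, let $\|v\|_{\rm L}$ be the maximum of its supremum norm and its Lipschitz constant.

**Fact B** (Lipschitz stratification). *Let $Z$ be a compact semialgebraic set of dimension $d$, with finitely many given closed semialgebraic subsets. There are closed semialgebraic sets $\emptyset=Z^{-1}\subseteq Z^0\subseteq\dots\subseteq Z^d=Z$ and a constant $C$ such that:*

- *Each $Z^k\setminus Z^{k-1}$ is empty or a $k$-dimensional $C^1$ submanifold. Its connected components are called strata, and each given subset is a union of strata.*
- *If $Y$ is closed and $Z^{k-1}\subseteq Y\subseteq Z^k$, then every Lipschitz field $v$ on $Y$ tangent to the strata extends to a field $v'$ on $Z^k$ tangent to the strata, with $\|v'\|_{\rm L}\le C\|v\|_{\rm L}$.*

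These stratifications were introduced in [Mos85]. Existence in the real setting is proved in [Par94, NV16], and the extension property is [Par88, Proposition 1.5].

We use the following notation.

1. **Scales.** We take $T\ge3$, $\ell=\log T$ and $\delta=1/(7T)$. The set $Q$ is the closed ball of radius 20 in $\mathbb R^d$, identified with $Q\times\{0\}\subset\mathbb R^{d+1}$.

2. **The rounding.** Let $\Pi$ be the Euclidean projection onto $\mathcal D$, and let $\bar\psi=\psi\circ\Pi$ on $Q$. After an affine rescaling, the coordinates $\bar\psi_i$ take values in $[1,2]$. There is a nonzero polynomial $P$, vanishing on $\partial Q$, such that $\bar\psi$ is $C^1$ on $U=\{w\in Q:P(w)\neq0\}$. This set is open and dense in $Q$. By the Łojasiewicz inequality [BCR98, Proposition 2.6.4], $P^{2J}\|D\bar\psi\|$ is bounded on $U$ for some integer $J\ge1$. So the functions
$$p_0=P^{2J},\qquad p_i=P^{2J}\bar\psi_i\quad(1\le i\le n)$$
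are continuous on $Q$ and have bounded gradients on $U$.

3. **The stratification.** Let $\Gamma_i\subset\mathbb R^{d+1}$ be the graph of $p_i$. Apply Fact B to $Z=Q\cup\Gamma_0\cup\dots\cup\Gamma_n$ and the subsets $Q,\Gamma_0,\dots,\Gamma_n$. Let $\mu_k$ be the $k$-dimensional Hausdorff measure on $Z^k$. Let $\mathcal V$ be the set of fields on $Z$ that are tangent to the strata and satisfy $\|v\|_{\rm L}\le1$.

4. **Admissible velocities.** For $w\in Q$, let $B(w)$ be the closed $\delta$-neighborhood in $\mathbb R^d$ of $\{v(w):v\in\mathcal V\}$. These vectors lie in $\mathbb R^d$ because $Q$ is a union of strata. The set $B(w)$ is a symmetric convex body.

5. **The regularizer.** For $\zeta\in\mathbb R^{d+1}$ and $0\le k<d$, define
$$\rho(\zeta)=\sqrt{\|\zeta\|^2+\delta^2},\qquad \kappa_k(\zeta)=\int_\delta^{\rho(\zeta)}s^{-k}\log\frac{es}{\delta}\,ds,$$
$$F_k(w)=C_0\int\kappa_k(w-z)\,d\mu_k(z),\qquad \mathcal R(w)=\frac12\|w\|^2+\sum_{k=0}^{d-1}(2A)^{-k-1}F_k(w).$$
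Here $w\in\mathbb R^d$ and $A=C_1\ell^2$. We also set $\Lambda=C_2\ell^{4d-2}$. The constants $C_0,C_1,C_2\ge1$ are fixed in Lemma 3.5.

### 3.3 Algorithm and analysis

The algorithm runs mirror descent with $\mathcal R$. It rounds a nearby point $\hat w_t$, which follows the iterate along fields in $\mathcal V$ and is occasionally reset. We write $w(\xi)$ for the solution in $Q$ of $\nabla\mathcal R(w)=\xi$.

**Algorithm 1** Stratified Mirror Descent

1. Input: learning rate $\eta$. Set $\epsilon=3\eta\Lambda$, $b=\lfloor1/\epsilon\rfloor$ and $\xi_1=0$.
2. **for** $t=1$ to $T$ **do**
3. &emsp;Set $w_t=w(\xi_t)$. If $b$ divides $t-1$, reset $\hat w_t$ to a point of $U$ within $\delta$ of $w_t$.
4. &emsp;Play $u_t=\Pi(\hat w_t)$ and receive $\gamma_t$.
5. &emsp;Let $\nu_t$ be the unit vector along $\hat w_t-u_t$, or zero if $\hat w_t=u_t$.
6. &emsp;Set $\tilde\gamma_t=\gamma_t+2\nu_t$ and $\xi_{t+1}=\xi_t-\eta\tilde\gamma_t$.
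7. &emsp;Let $\omega(s)=w(\xi_t-s\eta\tilde\gamma_t)$ for $s\in[0,1]$. Choose $v_s\in\mathcal V$, piecewise constant in $s$, with $\|\dot\omega(s)-\epsilon v_s(\omega(s))\|\le2\epsilon\delta$.
8. &emsp;Solve $\dot z=\epsilon v_s(z)$ with $z(0)=\hat w_t$, and set $\hat w_{t+1}=z(1)$.
9. **end for**

**Theorem 3.1.** *Let $0<\eta\le1/(9\Lambda)$. Algorithm 1 is well defined, and for every sequence $\gamma_1,\dots,\gamma_T$ and every $u\in\mathcal D$,*

$$\sum_{t=1}^T\langle\gamma_t,u_t-u\rangle\le\frac4\eta+9\eta T+3,\qquad\sum_{t=1}^{T-1}\|\psi(u_{t+1})-\psi(u_t)\|\le C\Lambda\eta T.$$

*In particular, for large $T$ the choice $\eta=(\Lambda T)^{-1/2}$ makes both sums $O(\sqrt T\log^{2d-1}T)$.*

*Proof.* Lemma 3.5 below shows that for all $w\in Q$ and $\|\gamma\|\le1$,

$$\|\nabla\mathcal R(w)-w\|\le1,\qquad\nabla^2\mathcal R(w)\succeq\tfrac12I,\qquad\nabla^2\mathcal R(w)^{-1}\gamma\in\Lambda B(w). \tag{5}$$

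Let $\|\xi\|\le15$. The map $w\mapsto\xi+w-\nabla\mathcal R(w)$ sends the unit ball around $\xi$ into itself, so $w(\xi)$ exists in that ball by Brouwer's theorem. It is unique by strong convexity, and smooth in $\xi$ by the inverse function theorem.

We show by induction that

$$\|\xi_t\|\le14,\qquad\hat w_t\in U,\qquad\|\hat w_t-w_t\|\le7\delta=1/T.$$

These conditions imply $\|\xi_t-(\hat w_t-u_t)\|\le3$. If $\|\xi_t\|\ge13$, then $\langle\nu_t,\xi_t\rangle\ge\|\xi_t\|-6$, and hence $\langle\tilde\gamma_t,\xi_t\rangle\ge1$. Since $\|\tilde\gamma_t\|\le3$, we get $\|\xi_{t+1}\|^2\le\|\xi_t\|^2-2\eta+9\eta^2\le\|\xi_t\|^2$. If $\|\xi_t\|<13$, then $\|\xi_{t+1}\|\le14$ directly.

Thus $\omega$ is defined, and (5) gives $\dot\omega(s)\in\epsilon B(\omega(s))$. For each $s$, some $v\in\mathcal V$ satisfies the inequality in line 7 strictly, and therefore satisfies it on a neighborhood of $s$. Compactness provides a piecewise constant choice. By Lemma 3.2, $z(s)$ stays in $U$. The error $\|z-\omega\|$ grows at rate at most $\epsilon(\|z-\omega\|+2\delta)$, and it is at most $\delta$ after a reset. Since $\epsilon b\le1$, Grönwall's inequality bounds it by $(3e-2)\delta\le7\delta$ until the next reset. This completes the induction.

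We next bound the regret. The projection inequality gives $\langle\nu_t,\hat w_t-u\rangle\ge\|\hat w_t-u_t\|$, and so

$$\langle\gamma_t,u_t-u\rangle\le\langle\tilde\gamma_t,\hat w_t-u\rangle\le\langle\tilde\gamma_t,w_t-u\rangle+3/T.$$

With $D_{\mathcal R}$ the Bregman divergence,

$$\eta\langle\tilde\gamma_t,w_t-u\rangle=D_{\mathcal R}(u,w_t)-D_{\mathcal R}(u,w_{t+1})+D_{\mathcal R}(w_t,w_{t+1}).$$

The last term is at most $9\eta^2$ by strong convexity. Moreover, $D_{\mathcal R}(u,w_1)=\mathcal R(u)-\mathcal R(w_1)\le4$, because both points lie in the unit ball, where $\|\nabla\mathcal R\|\le2$. Summing over $t$ proves the first bound.

Finally, $\psi(u_t)=\bar\psi(\hat w_t)$. By Lemma 3.2, each execution of line 8 changes this vector by at most $C\epsilon$. There are at most $T/b\le2\epsilon T$ resets after the first, and each changes it by at most $C$. This proves the second bound. $\square$

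It remains to prove the lemmas. The first shows that motion along $\mathcal V$ changes the rounding slowly.

**Lemma 3.2.** *Let $v\in\mathcal V$.*

(i) *The flow of $v$ exists for all times and preserves every stratum. In particular, it preserves $U$.*

(ii) *$\|D\bar\psi(w)v(w)\|\le C$ for all $w\in U$.*

(iii) *For every smooth vector-valued map $h$ on $\mathbb R^{d+1}$, $\ \|\int Dh\,v\,d\mu_k\|\le k\int\|h\|\,d\mu_k$.*

*Proof.* Extend $v$ to a 1-Lipschitz field on $\mathbb R^{d+1}$ by Kirszbraun's theorem, and let $\Phi_s$ be its flow. Suppose inductively that $Z^{k-1}$ is invariant. A trajectory through a point of $Z^k\setminus Z^{k-1}$ then never meets $Z^{k-1}$. The set of times at which it lies in $Z^k$ is closed, and it is open by tangency and uniqueness of solutions. The trajectory therefore remains in its stratum. Since $U=Q\setminus\Gamma_0$ is a union of strata, (i) follows.

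For $w\in U$, let $w'=(w,p_i(w))$. Near $w'$, the set $\Gamma_i$ is a $C^1$ hypersurface containing the stratum of $w'$. Its normal $\nu=(\nabla p_i(w),-1)$ is thus orthogonal to $v(w')$. Hence

$$|\langle\nabla p_i(w),v(w)\rangle|=|\langle\nu,v(w)-v(w')\rangle|\le C\,p_i(w).$$

So each $\log p_i$ has bounded derivative along $v$. As $\bar\psi_i=p_i/p_0\in[1,2]$, this proves (ii).

The map $\Phi_s$ is an $e^{|s|}$-bi-Lipschitz bijection of $Z^k$. The image of $\mu_k$ under it therefore has a density between $e^{-k|s|}$ and $e^{k|s|}$. Consequently,

$$\Big\|\int (h\circ\Phi_s-h)\,d\mu_k\Big\|\le(e^{k|s|}-1)\int\|h\|\,d\mu_k.$$

Dividing by $s$ and letting $s\downarrow0$ proves (iii). $\square$

Let $\Delta_k(z)=\min\{1,\operatorname{dist}(z,Z^k)\}$, with value 1 if $Z^k$ is empty. There is a constant $c_0\in(0,1]$ with the following property.

$(*)$ If $z\in Z^k\setminus Z^{k-1}$, then every vector tangent to the stratum at $z$ of length at most $c_0\Delta_{k-1}(z)$ equals $v(z)$ for some $v\in\mathcal V$.

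Indeed, prescribe this vector at $z$ and zero on $Z^{k-1}$, and extend successively to $Z^k,\dots,Z^d$ by Fact B.

From now on, fix $w\in Q$ and put $r_k=\max\{\delta,\Delta_k(w)\}$. Thus $1=r_{-1}\ge r_0\ge\dots\ge r_{d-1}\ge\delta$. All constants are independent of $w$.

**Lemma 3.3.** *There is an orthonormal basis $e_0,\dots,e_{d-1}$ of $\mathbb R^d$ such that the ellipsoid $E$ with semiaxes $r_ie_i$ satisfies $cE\subseteq B(w)\subseteq CE$.*

*Proof.* By John's theorem, some ellipsoid $E'$ satisfies $E'\subseteq B(w)\subseteq\sqrt d\,E'$. Let its semiaxes be $s_ie_i$, with $s_0\ge\dots\ge s_{d-1}$. It suffices to prove that $s_k\asymp r_k$. Write $\Delta_k=\Delta_k(w)$.

If $\Delta_k=1$, then $s_k\le1+\delta\le2r_k$. Otherwise, let $z$ be a nearest point of $Z^k$. The vectors $v(z)$, $v\in\mathcal V$, lie in a subspace of dimension at most $k$, and $B(w)$ lies within $\Delta_k+\delta$ of that subspace. The span of $e_0,\dots,e_k$ contains a vector of length $s_k$ orthogonal to the subspace, and this vector lies in $E'$. Hence $s_k\le2r_k$ again.

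Conversely, $s_k\ge\delta/\sqrt d$, so assume that $\Delta_k>0$. Let $j>k$ be the least index with $\Delta_j\le(c_0/4)\Delta_{j-1}$. It exists because $\Delta_d=0$, and by minimality $\Delta_{j-1}\ge(c_0/4)^d\Delta_k$. A point $z\in Z^j$ nearest to $w$ has $\Delta_{j-1}(z)\ge\Delta_{j-1}/2$, so its stratum has dimension $j>k$. By $(*)$, there is $v\in\mathcal V$ such that $v(z)$ has length $c_0\Delta_{j-1}/2$ and is orthogonal to $e_0,\dots,e_{k-1}$. Then $v(w)$ is at distance at least $c_0\Delta_{j-1}/4$ from their span. That distance is at most $\sqrt d\,s_k$, so $s_k\ge c\Delta_k$. $\square$

**Lemma 3.4.** *Let $0\le k<d$, and write $\rho=\rho(w-z)$. Then*

$$\int\rho^{-k}\,d\mu_k(z)\le C\ell,\qquad\frac c{r_k}-\frac C{r_{k-1}}\le\int\rho^{-k-1}\,d\mu_k(z)\le\frac C{r_k}.$$

*Proof.* On $Z^k$ we have $r_k\le\rho\le C$. Both upper bounds follow by applying Fact A to dyadic shells around $w$.

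For the lower bound we may assume that $r_k/r_{k-1}$ is below a small constant, since otherwise the left side is negative for large $C$. There is then $z_0\in Z^k$ with $\|z_0-w\|\le r_k$ and $\Delta_{k-1}(z_0)\ge r_{k-1}/2$. It suffices to show that the ball of radius $2r_k$ around $z_0$ has $\mu_k$-measure at least $cr_k^k$, as $\rho\le4r_k$ on this ball. For $k=0$ this is immediate.

For $k\ge1$, let $L$ be the tangent space at $z_0$. Applying $(*)$ to an orthonormal basis of $L$ gives tangent fields $v_a$, linear in $a\in L$, with $v_a(z_0)=a$ and Lipschitz constant at most $C\|a\|/r_{k-1}$. For $\|a\|\le r_k$ this constant is at most $1/3$. Let $\chi(a)\in Z^k$ be the point reached from $z_0$ by following $v_a$ for unit time. The map $\chi$ is continuous, and Grönwall's inequality gives

$$\|\chi(a)-z_0-a\|\le(e^{1/3}-1)\|a\|\le\|a\|/2.$$

By Brouwer's theorem, the orthogonal projections onto $L$ of the points $\chi(a)-z_0$, $\|a\|\le r_k$, cover the ball of radius $r_k/2$ in $L$. Projection does not increase Hausdorff measure, which proves the claim. $\square$

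**Lemma 3.5.** *For suitable $C_0,C_1,C_2$, the regularizer $\mathcal R$ satisfies (5).*

*Proof.* We begin with the kernel. Put $a(\rho)=\rho^{-k-1}\log(e\rho/\delta)$. Then

$$\nabla\kappa_k(\zeta)=a\,\zeta,\qquad\nabla^2\kappa_k(\zeta)=aI+a'\,\zeta\zeta^\top/\rho,$$

where $a'\le0$ and $(k+1)a+\rho a'=\rho^{-k-1}$. For $\zeta=w-z$ with $z\in Z$, it follows that

$$\|\nabla\kappa_k\|\le C\ell\rho^{-k},\qquad\|\nabla^2\kappa_k\|\le C\ell\rho^{-k-1}. \tag{6}$$

It also follows that for every subspace $L$ of dimension $k+1$,

$$\operatorname{tr}\big(\nabla^2\kappa_k|_L\big)\ge(k+1)a+\rho a'=\rho^{-k-1}. \tag{7}$$

Take $C_0=1$ for the moment, and write $H_k=\nabla^2F_k(w)$ in the basis of Lemma 3.3.

*Upper bounds.* By (6) and Lemma 3.4, $\|\nabla F_k(w)\|\le C\ell^2$ and $\|H_k\|\le C\ell/r_k$. For $v\in\mathcal V$, the vector $H_kv(w)$ is the projection onto $\mathbb R^d$ of

$$\int\nabla^2\kappa_k(w-z)\,\big(v(w)-v(z)\big)\,d\mu_k(z)+\int\nabla^2\kappa_k(w-z)\,v(z)\,d\mu_k(z).$$

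Each integral has norm at most $C\ell\int\rho^{-k}d\mu_k\le C\ell^2$. For the first, use $\|v(w)-v(z)\|\le\rho$. For the second, use Lemma 3.2(iii) with $h(z)=\nabla\kappa_k(w-z)$. Since also $\delta\|H_k\|\le C\ell$, the matrix $H_k$ maps $B(w)$ into a ball of radius $C\ell^2$. Now $cr_ie_i\in B(w)$ and $H_k$ is symmetric. Together with the bound on $\|H_k\|$, this gives

$$|(H_k)_{ij}|\le C\ell^2/r_{\min\{i,j,k\}}. \tag{8}$$

*A lower bound.* For $-1\le k<d$, let $N_k$ be the diagonal matrix with entries $(N_k)_{ii}=1/r_{\min\{i,k\}}$. In particular, $N_{-1}=I$.

Let $e$ be a unit vector in the span of $e_k,\dots,e_{d-1}$. Integrate (7) with $L=\operatorname{span}(e_0,\dots,e_{k-1},e)$, and use Lemma 3.4 and (8):

$$e^\top H_ke\ge\int\rho^{-k-1}d\mu_k-\sum_{i<k}(H_k)_{ii}\ge\frac c{r_k}-\frac{C\ell^2}{r_{k-1}}.$$

This controls the block of indices $i,j\ge k$. By (8), every other entry is at most $C\ell^2\sqrt{(N_{k-1})_{ii}(N_{k-1})_{jj}}$ in absolute value. These entries therefore form a matrix bounded below by $-C\ell^2N_{k-1}$. As $N_k$ and $N_{k-1}$ agree at the indices below $k$, we obtain $H_k\succeq cN_k-C\ell^2N_{k-1}$.

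Choosing $C_0$ and then $C_1$ large enough, we have

$$H_k\succeq N_k-AN_{k-1},\qquad|(H_k)_{ij}|\le A(N_k)_{jj},\qquad\|\nabla F_k(w)\|\le A. \tag{9}$$

*Summing over the dimensions.* Put $\beta=1/(2A)$, $H=\nabla^2\mathcal R(w)$ and $M=\sum_{k=-1}^{d-1}\beta^{k+1}N_k$. By (9), $\|\nabla\mathcal R(w)-w\|\le A\sum_{k\ge0}\beta^{k+1}\le1$, and

$$H\succeq I+\sum_{k=0}^{d-1}\Big(\beta^{k+1}N_k-\tfrac12\beta^kN_{k-1}\Big)\succeq\tfrac12M\succeq\tfrac12I.$$

These are the first two claims in (5).

The inequality $H\succeq M/2$ alone does not bound $MH^{-1}$, since $M$ may be badly conditioned. However, it gives $\det(HM^{-1})\ge2^{-d}$, while (9) shows that every entry of $HM^{-1}$ is at most $A$ in absolute value. Cramer's rule yields $\|MH^{-1}\|\le CA^{d-1}$. Since $M\succeq\beta^dN_{d-1}$ and both matrices are diagonal,

$$\|N_{d-1}H^{-1}\|\le CA^{2d-1}.$$

The ellipsoid of Lemma 3.3 is $E=\{\zeta:\|N_{d-1}\zeta\|\le1\}$. Hence $H^{-1}\gamma\in CA^{2d-1}B(w)$ whenever $\|\gamma\|\le1$. This is the third claim, for large enough $C_2$. $\square$

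**Remark (computation).** The player need not compute the stratification. Suppose that she is given a $1/T$-net of the graph of $\psi$, and rounds each $\gamma_t$ toward zero to $T^{-1}\mathbb Z^d$. Restricting her to the net changes both sums in Theorem 3.1 by $O(1)$. The resulting game has $T^{O(d+n)}$ states, each consisting of the iteration, the last net point and the sum of the rounded vectors. Backward induction therefore attains regret plus movement $O(\sqrt T\log^{2d-1}T)$ in time polynomial in $T$, for fixed $d$ and $n$.

## 4 Application to finance

For prices $y_t\in\mathbb R^n$ with $\|y_t\|\le1$, the mean reversion loss of [AHM13] is

$$f_t(x_{t-m+1},\dots,x_t)=\Big(\sum_{i=0}^{m-1}x_{t-i}^\top y_{t-i}\Big)^2-\lambda\sum_{i=0}^{m-1}\big(x_{t-i}^\top y_{t-i}\big)^2 .$$

Its diagonal is $x^\top S_tx$ for a bounded symmetric matrix $S_t$. The relaxation is $\mathcal D=\{X\succeq0:\operatorname{tr}X=1\}$, and the rounding is a spectral decomposition $X=\sum_ip_iv_iv_i^\top$. For oblivious prices, [AHM15] obtain $\tilde O(\sqrt T)$ expected regret by switching rarely. We allow prices that react to the trader, who holds all the portfolios $v_i$ and weights their losses by the $p_i$. In this section $n$, $m$ and $\lambda$ are fixed.

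**Corollary 4.1.** *Fix a threshold $\tau$. There is a deterministic algorithm that produces $X_t=\sum_ip_{t,i}v_{t,i}v_{t,i}^\top\in\mathcal D$, with $v_{t,1},\dots,v_{t,n}$ orthonormal, such that for every price sequence*

$$\sum_{t=m}^T\sum_ip_{t,i}\,f_t(v_{t-m+1,i},\dots,v_{t,i})-\min_{\|x\|=1}\sum_{t=m}^Tf_t(x,\dots,x)=\tilde O(\sqrt T).$$

*Moreover, $\sum_{t,i}\|v_{t+1,i}-v_{t,i}\|=\tilde O(\sqrt T)$, and the set of assets $\{j:(X_t)_{jj}\ge\tau\}$ changes $\tilde O(\sqrt T)$ times.*

*Proof.* Let $\psi(X)$ consist of a semialgebraically chosen orthonormal eigenbasis of $X$, together with the indicator vector of the asset set. Apply Theorem 3.1 to the matrices $S_t$, rescaled by a constant. Its second bound gives the last two claims. The first claim follows from the regret bound, the identity $\sum_ip_{t,i}v_{t,i}^\top S_tv_{t,i}=\langle S_t,X_t\rangle$, and (2) applied to each $i$. $\square$

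Fewer portfolios suffice when the matrices $S_t$ have few degrees of freedom. Let a decision be a matrix $Y\in\mathbb R^{n\times r}$ with $\|Y\|_F=1$, and let its loss be the sum of $f_t$ over the columns.

**Corollary 4.2.** *If the $S_t$ lie in a known linear space of dimension $d$, and $(r+1)(r+2)/2>d+1$, then a deterministic algorithm attains regret $O(\sqrt T\log^{2d-1}T)$.*

*Proof.* The diagonals $Y\mapsto\langle S,YY^\top\rangle$, with $S$ in a ball of that space, form a semialgebraic class of rank $d$. If $d+1$ linear equations have a positive semidefinite solution, then they have one whose rank $r'$ satisfies $r'(r'+1)/2\le d+1$ [Bar95, Pat98]. In that case $r'\le r$. Apply this to the equations fixing the trace and the $d$ loss coordinates of $\frac12(YY^\top+Y'Y'^\top)$. The class is thus Fan-convex, and Theorem 2.1(c) applies. $\square$

## 5 Conclusion

Against an adaptive adversary, Fan-convexity is the necessary and sufficient condition for learning with memory. For semialgebraic classes it yields the rate of convex losses up to logarithmic factors. For general classes, the exponent given by blocking cannot be improved.

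Three questions remain. First, we do not know whether the logarithms in Theorem 3.1 are needed. Second, our constants come from a stratification and are not explicit, and we make no claim of efficiency in the dimension. Polynomial bounds for particular roundings would be useful. Third, the dichotomy assumes that the losses span a finite-dimensional space. We leave open whether it extends to all Lipschitz semialgebraic families $g(x,\theta)$.
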